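# Fully inexact splitting with relative errors: a sharp convergence theorem for the degenerate hybrid proximal extragradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alves, Lorenz and Naldi proved weak convergence of the hybrid proximal extragradient (HPE) method with a degenerate preconditioner, for relative tolerances $\sigma<1$. Their residuals must lie in the range of the preconditioner, so each of their splitting methods still evaluates one resolvent exactly. We remove this restriction. An additional residual, which need not lie in the range, is fed back into the next subproblem and controlled by a second relative tolerance $\kappa$. We prove weak convergence for $\sigma+\kappa<1$ and arbitrary stepsizes bounded away from zero, and we show that convergence can fail whenever $\sigma+\kappa\ge1$. As applications we obtain Chambolle–Pock and Davis–Yin methods in which all resolvents are inexact. In both methods it suffices that each warm-started inner solver reduces its residual by a factor of $30$.

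## 1 Introduction

Let $\mathcal A$ be a maximal monotone operator on a real Hilbert space $\mathcal H$. We study the problem of finding $u\in\mathcal H$ with
$$0\in\mathcal Au .$$
Many splitting methods for this problem can be written as $u^{k}=(\mathcal M+\mathcal A)^{-1}\mathcal Mu^{k-1}$, where the preconditioner $\mathcal M$ is only positive semidefinite [4, 5]. One step then consists of several resolvent evaluations. We ask how accurate these must be when all of them come from iterative solvers.

**The degenerate HPE method.** Building on Solodov and Svaiter [19], Alves, Lorenz and Naldi [1] introduced the iteration
$$\mathcal Mv^k\in\mathcal A\tilde u^k,\qquad \|\lambda_kv^k+\tilde u^k-u^{k-1}\|_{\mathcal M}\le\sigma\|\tilde u^k-u^{k-1}\|_{\mathcal M},\qquad u^k=u^{k-1}-\lambda_kv^k. \tag{1}$$
Their main result [1, Theorem 2.6] assumes that $\mathcal A$ has a zero, that $\mathcal M$ has closed range, that $(\mathcal M+\mathcal A)^{-1}\mathcal M$ is single-valued with full domain, and that $(\mathcal M+\mathcal A)^{-1}$ is Lipschitz continuous. It states that $\{\tilde u^k\}$ converges weakly to a zero if $\sigma<1$ and $\inf_k\lambda_k>0$.

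**The range constraint.** The inclusion in (1) requires an element of $\mathcal A\tilde u^k$ that lies in $\operatorname{ran}\mathcal M$. For degenerate $\mathcal M$ this is an exact equation, which an inner solver may never satisfy. Accordingly, the Douglas–Rachford, Chambolle–Pock and Davis–Yin methods of [1] approximate their first resolvent and evaluate the second exactly.

**Residual feedback.** We replace the inclusion in (1) by
$$\mathcal Mv^k+\lambda_k^{-1}(s^k-s^{k-1})\in\mathcal A\tilde u^k,\qquad 4\sqrt L\,\|s^k\|\le\kappa\|\tilde u^k-u^{k-1}\|_{\mathcal M}.$$
Here $s^0=0$, $\lambda=\inf_k\lambda_k$, and $L$ is a Lipschitz constant of $(\mathcal M+\lambda\mathcal A)^{-1}$. The residual $s^k$ may point in any direction. We show that weak convergence holds for $\sigma+\kappa<1$. The theorem of [1] is the case $s^k\equiv0$.

### 1.1 Related work

The closest earlier result is [1], which contains the Douglas–Rachford method of Eckstein and Yao [12]. Svaiter [21] constructed a Douglas–Rachford method with relative errors in both resolvents, for two operators without a forward term. Projective splitting [11] also permits relative errors in every resolvent, and relative errors for warped resolvents are studied in [16]. These two approaches use corrections in a positive definite metric. For augmented Lagrangians, Eckstein and Silva [10] accumulate the residuals in an auxiliary sequence. Their test compares a term of first order in the residual with the square of the step.

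For semidefinite preconditioners, Li, Rockafellar and Sun [13] treat explicit residuals under summable tolerances, and Yang et al. [23] treat a Halpern iteration with prescribed absolute tolerances. Absolute errors in the Chambolle–Pock method are analyzed in [18]. The exact degenerate iteration is studied under weaker monotonicity assumptions in [2, 22]. A fixed number of inner iterations is known to suffice for linear subproblems with suitable linear solvers [6], and for one subproblem of a primal-dual method under additional assumptions on the objective [14]. We know of no earlier result for the general degenerate iteration that allows unrestricted residuals under a constant relative tolerance.

Carrying an error into the next step is a known device in compressed gradient methods [20]. The cross term in our Lyapunov function is of the kind used by Malitsky and Tam [15] and by Morin, Banert and Giselsson [17]. In those works a positive definite metric controls the cross term. Here Lemma 2.4 takes over that role.

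### 1.2 Contribution

- We prove weak convergence of the degenerate HPE method without the range constraint (Theorem 2.7). Lipschitz continuity is needed only in the directions of the new residuals.
- We show that the condition $\sigma+\kappa<1$ is sharp for every $\sigma\in[0,1)$ and $L>0$ (Theorem 2.8).
- We derive fully inexact Chambolle–Pock and Davis–Yin methods. With linearly convergent inner solvers, they need a bounded number of inner iterations per step. For such solvers this gives a rate in the total number of inner iterations, a question raised in [1, Remark 2.8].

### 1.3 Notation

Throughout, $\mathcal A$ is maximal monotone, and $\mathcal M$ is linear, bounded, self-adjoint and positive semidefinite. We write $\langle u,v\rangle_{\mathcal M}=\langle u,\mathcal Mv\rangle$ and $\|u\|_{\mathcal M}^2=\langle u,u\rangle_{\mathcal M}$, so that $\|\mathcal Mu\|\le\|\mathcal M\|^{1/2}\|u\|_{\mathcal M}$.

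We use three standard facts about a maximal monotone operator $T$ [3]. Its resolvent $J_T=(I+T)^{-1}$ is everywhere defined and nonexpansive. Its graph is sequentially weak-strong closed. Its sum with an everywhere defined monotone Lipschitz map is maximal monotone.

## 2 The degenerate hybrid proximal extragradient method with residual feedback

Let $\mathcal E\colon\mathcal G\to\mathcal H$ be a bounded linear operator on a real Hilbert space $\mathcal G$. It specifies where the additional residuals may occur. The choice $\mathcal E=I$ allows all directions.

**Definition 2.1.** Let $\lambda,L>0$. The pair $(\mathcal M,\mathcal E)$ is *$L$-regular for $\lambda\mathcal A$* if $\mathcal N:=(\mathcal M+\lambda\mathcal A)^{-1}$ is single-valued with full domain and
$$\|\mathcal E^*(\mathcal N(p+\mathcal Eh)-\mathcal Np)\|\le L\|h\|\qquad\text{for all }p\in\mathcal H,\ h\in\mathcal G. \tag{2}$$

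This property follows from the hypothesis of [1].

**Lemma 2.2.** *If $(\mathcal M+\mathcal A)^{-1}$ is Lipschitz continuous, then $(\mathcal M+\lambda\mathcal A)^{-1}$ is Lipschitz continuous with full domain for every $\lambda>0$. Hence, for all $\lambda$ and $\mathcal E$, the pair $(\mathcal M,\mathcal E)$ is $L$-regular for $\lambda\mathcal A$ with some $L$.*

*Proof.* Let $(u,p)$ be the difference of two points in the graph of $T=\mathcal M+\lambda\mathcal A$. The hypothesis and monotonicity give
$$\|u\|\le C_1\|\lambda^{-1}p+(1-\lambda^{-1})\mathcal Mu\|,\qquad \|\mathcal Mu\|^2\le\|\mathcal M\|\,\|p\|\,\|u\|.$$
Young's inequality yields $\|u\|\le C_2\|p\|$.

For surjectivity, fix $q\in\mathcal H$ and $p_0\in Tu_0$. Since $T$ is maximal monotone, for $\nu>0$ there is $u_\nu$ with $q-\nu u_\nu\in Tu_\nu$. The estimate $\|u_\nu-u_0\|\le C_2\|q-\nu u_\nu-p_0\|$ shows that $u_\nu$ stays bounded as $\nu\downarrow0$. Any weak sequential cluster point $\bar u$ satisfies $q\in T\bar u$. ∎

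Let $u^0\in\mathcal H$, $s^0=0\in\mathcal G$, $\sigma\in[0,1)$, $\kappa>0$ and $b\ge0$. Given stepsizes $\lambda_k\ge\lambda$, we consider sequences that satisfy, for all $k\ge1$,
$$a^k:=\mathcal Mv^k+\lambda_k^{-1}\mathcal E(s^k-s^{k-1})\in\mathcal A\tilde u^k, \tag{3}$$
$$\|\lambda_kv^k+\tilde u^k-u^{k-1}\|_{\mathcal M}\le\sigma\|\tilde u^k-u^{k-1}\|_{\mathcal M}, \tag{4}$$
$$16L\sum_{j=1}^k\|s^j\|^2\le\kappa^2\Big(b+\sum_{j=1}^k\|\tilde u^j-u^{j-1}\|_{\mathcal M}^2\Big), \tag{5}$$
$$u^k=u^{k-1}-\lambda_kv^k. \tag{6}$$
The cumulative condition (5) holds with $b=0$ if every step satisfies
$$4\sqrt L\,\|s^k\|\le\kappa\|\tilde u^k-u^{k-1}\|_{\mathcal M}. \tag{7}$$

**Remark 2.3.** For $\lambda_k=\lambda$ and $u^k=\tilde u^k$, condition (4) holds with $\sigma=0$, and (3) becomes
$$u^k=\mathcal N\big(\mathcal Mu^{k-1}-\mathcal Es^{k-1}+\mathcal Es^k\big). \tag{8}$$
Thus one solves $\mathcal Mu^{k-1}-\mathcal Es^{k-1}\in(\mathcal M+\lambda\mathcal A)u$ approximately, and $\mathcal Es^k$ is the residual. This involves neither an inverse of $\mathcal M$ nor a projection onto its range.

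As in the classical HPE theory, some correction is necessary. On $\mathbb C\cong\mathbb R^2$ take $\mathcal M=I$, $\lambda=1$, $\mathcal Au=i(\sin\vartheta)u$ and $u^k=e^{-ik\vartheta}$ with small $\vartheta>0$. Then $|\mathcal Au^k+u^k-u^{k-1}|=\sin(\vartheta/2)\,|u^k-u^{k-1}|$. So without the term $s^{k-1}$, no positive relative tolerance guarantees convergence.

The analysis rests on the fact that (2) also controls perturbations in the range of $\mathcal M$, with constant $\sqrt L$.

**Lemma 2.4 (Cross estimate).** *If $(\mathcal M,\mathcal E)$ is $L$-regular for $\lambda\mathcal A$, then for all $p,w\in\mathcal H$ and $h\in\mathcal G$,*
$$\|\mathcal E^*(\mathcal N(p+\mathcal Mw+\mathcal Eh)-\mathcal Np)\|\le\sqrt L\,\|w\|_{\mathcal M}+L\|h\|.$$

*Proof.* Put $g=\mathcal E^*(\mathcal N(p+\mathcal Mw)-\mathcal Np)$. By (2) it suffices to show $\|g\|\le\sqrt L\|w\|_{\mathcal M}$. Let $f=-g/(2L)$ and $U=\mathcal N(p+\mathcal Mw+\mathcal Ef)-\mathcal Np$. Monotonicity of $\mathcal A$ gives $\langle\mathcal Mw+\mathcal Ef,U\rangle\ge\|U\|_{\mathcal M}^2$, and therefore
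$$\langle f,\mathcal E^*U\rangle\ge\|U\|_{\mathcal M}^2-\langle w,U\rangle_{\mathcal M}\ge-\tfrac14\|w\|_{\mathcal M}^2 .$$
By (2) we have $\|\mathcal E^*U-g\|\le L\|f\|$, so
$$\langle f,\mathcal E^*U\rangle\le\langle f,g\rangle+L\|f\|^2=-\frac{\|g\|^2}{4L}.$$
The two inequalities prove the claim. ∎

We abbreviate
$$d^k=\tilde u^k-u^{k-1},\quad e^k=\tilde u^k-u^k,\quad \delta_k=\|d^k\|_{\mathcal M},\quad D_n=\sum_{k=1}^n\delta_k^2,\quad t_k=\frac{\lambda}{\lambda_k}\in(0,1].$$
Then $\lambda_kv^k=e^k-d^k$, and (4) reads $\|e^k\|_{\mathcal M}\le\sigma\delta_k$. By (3),
$$\tilde u^k=\mathcal Np^k,\qquad p^k:=\mathcal M\tilde u^k+\lambda a^k=\mathcal M\big(\tilde u^k+t_k(e^k-d^k)\big)+t_k\mathcal E(s^k-s^{k-1}). \tag{9}$$
Set $\tilde u^0=u^0$. For a zero $u^*$ of $\mathcal A$ and $k\ge0$, define
$$\phi_k=\|u^k-u^*\|_{\mathcal M}^2,\qquad \psi_k=\phi_k-2\langle\mathcal Es^k,\tilde u^k-u^*\rangle,\qquad \pi_k=\langle\mathcal Es^k,\tilde u^{k+1}-\tilde u^k\rangle .$$
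Note that $\psi_0=\phi_0$ and $\pi_0=0$.

**Proposition 2.5 (Fundamental estimates).** *Let $(\mathcal M,\mathcal E)$ be $L$-regular for $\lambda\mathcal A$, and let $u^*$ be a zero of $\mathcal A$. Suppose that (3)–(6) hold with $\lambda_k\ge\lambda$ and $\sigma+\kappa<1$. Then, for all $k\ge0$ and $n\ge1$,*

i) $\psi_{k+1}+(1-\sigma^2)\delta_{k+1}^2\le\psi_k-2\pi_k$,

ii) $2\sum_{j=1}^n|\pi_j|\le\kappa(1+\sigma)D_{n+1}+\kappa b$,

iii) $(1+\sigma)(1-\sigma-\kappa)\,D_n\le\|u^0-u^*\|_{\mathcal M}^2+\kappa b$.

*Proof.* i) Insert $u^{k+1}=\tilde u^{k+1}-e^{k+1}$ and $u^k=\tilde u^{k+1}-d^{k+1}$ and expand the squares:
$$\phi_{k+1}-\phi_k=\|e^{k+1}\|_{\mathcal M}^2-\delta_{k+1}^2-2\lambda_{k+1}\langle\mathcal Mv^{k+1},\tilde u^{k+1}-u^*\rangle .$$
Since $\langle a^{k+1},\tilde u^{k+1}-u^*\rangle\ge0$, conditions (3) and (4) give
$$\phi_{k+1}-\phi_k\le-(1-\sigma^2)\delta_{k+1}^2+2\langle\mathcal E(s^{k+1}-s^k),\tilde u^{k+1}-u^*\rangle .$$
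This rearranges to i).

ii) Let $k\ge1$. From (9) and $\tilde u^{k+1}-\tilde u^k=d^{k+1}-e^k$ we get $p^{k+1}-p^k=\mathcal Mw+\mathcal Eh$ with
$$w=(1-t_{k+1})d^{k+1}+t_{k+1}e^{k+1}+t_kd^k-(1+t_k)e^k,$$
$$h=t_{k+1}(s^{k+1}-s^k)-t_k(s^k-s^{k-1}).$$
Lemma 2.4 gives $|\pi_k|\le\|s^k\|(\sqrt L\|w\|_{\mathcal M}+L\|h\|)$. In terms of $z_k=4\sqrt L\|s^k\|/\kappa$, this implies
$$\begin{aligned}\frac8\kappa|\pi_k|\le{}&2(1-t_{k+1}+\sigma t_{k+1})\delta_{k+1}z_k+\frac\kappa2t_{k+1}z_k(z_k+z_{k+1})\\&+2(\sigma+t_k+\sigma t_k)\delta_kz_k+\frac\kappa2t_kz_k(z_{k-1}+z_k).\end{aligned}$$
Sum over $k=1,\dots,n$ and shift the index in the first line. All terms are nonnegative, so $\frac8\kappa\sum_{k=1}^n|\pi_k|\le\sum_{k=1}^{n+1}Q_k$, where
$$Q_k=2(1-t_k+\sigma t_k)\delta_kz_{k-1}+2(\sigma+t_k+\sigma t_k)\delta_kz_k+\frac\kappa2t_k(z_{k-1}+z_k)^2 .$$
We apply $2xy\le x^2+y^2$, and then use $t_k\le1$ and $\sigma+\kappa<1$:
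$$\begin{aligned}Q_k&\le(1+\sigma+2\sigma t_k)\delta_k^2+\big(1-(1-\sigma-\kappa)t_k\big)z_{k-1}^2+\big(\sigma+(1+\sigma+\kappa)t_k\big)z_k^2\\&\le(1+3\sigma)\delta_k^2+z_{k-1}^2+(2+\sigma)z_k^2 .\end{aligned}$$
We have $z_0=0$, and (5) says that $\sum_{k=1}^{n+1}z_k^2\le b+D_{n+1}$. Hence
$$\sum_{k=1}^{n+1}Q_k\le4(1+\sigma)D_{n+1}+(3+\sigma)b,$$
which implies ii).

iii) Keep the first $n$ steps and replace step $n+1$ by the exact step
$$\lambda_{n+1}=\lambda,\quad s^{n+1}=0,\quad u^{n+1}=\tilde u^{n+1}=\mathcal N(\mathcal Mu^n-\mathcal Es^n),\quad v^{n+1}=(u^n-u^{n+1})/\lambda .$$
The modified sequences satisfy (3)–(6) up to index $n+1$. This is all that the proofs of ii), and of i) for $k\le n$, require. Now $\psi_{n+1}=\phi_{n+1}\ge0$. Summing i) over $k=0,\dots,n$ and using ii) gives, for the modified sequences,
$$(1-\sigma^2)D_{n+1}\le\phi_0+\kappa(1+\sigma)D_{n+1}+\kappa b .$$
Since $D_n\le D_{n+1}$ and $D_n$ is unchanged by the modification, iii) follows. ∎

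**Proposition 2.6 (Boundedness and cluster points).** *Under the assumptions of Proposition 2.5, $\sum_k\lambda_k^2\|a^k\|^2<\infty$ and $\|\tilde u^k-u^*\|_{\mathcal M}$ converges. The sequence $\{\tilde u^k\}$ is bounded, and its weak cluster points are zeros of $\mathcal A$.*

*Proof.* By Proposition 2.5 iii), (4) and (5), the sequences $\delta_k$, $\|e^k\|_{\mathcal M}$ and $\|s^k\|$ are square summable. Hence so is $\lambda_ka^k=\mathcal M(e^k-d^k)+\mathcal E(s^k-s^{k-1})$, and in particular $a^k\to0$. By ii) we have $\sum_k|\pi_k|<\infty$, so i) shows that $\psi_k$ is bounded above.

Since $u^*=\mathcal N\mathcal Mu^*$, Lemma 2.4 and (9) give
$$\|\mathcal E^*(\tilde u^k-u^*)\|\le\sqrt{L\phi_k}+o(1).$$
Thus $\psi_k\ge\phi_k-C(1+\sqrt{\phi_k})$ for some $C$. It follows that $\phi_k$ and $\mathcal E^*\tilde u^k$ are bounded and that $\psi_k-\phi_k\to0$. The sequence $\psi_k$ is therefore bounded below. It satisfies $\psi_{k+1}\le\psi_k+2|\pi_k|$, so it converges. Consequently $\phi_k$ converges, and so does $\|\tilde u^k-u^*\|_{\mathcal M}$, because $\|e^k\|_{\mathcal M}\to0$.

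For boundedness in norm we use a classical argument (cf. [7]). The quantities $\|\tilde u^k\|_{\mathcal M}$ and $\|\mathcal E^*\tilde u^k\|$ are bounded, so (9) shows that $p^k$ and $\langle p^k,\tilde u^k\rangle$ are bounded. For each $q\in\mathcal H$, monotonicity of $\mathcal N$ gives
$$\langle q,\tilde u^k\rangle\le\langle p^k,\tilde u^k\rangle-\langle p^k-q,\mathcal Nq\rangle ,$$
and the right-hand side is bounded in $k$. By the uniform boundedness principle, $\{\tilde u^k\}$ is bounded. The last claim follows from $a^k\in\mathcal A\tilde u^k$, $a^k\to0$ and the weak-strong closedness of the graph. ∎

We can now prove the main result.

**Theorem 2.7 (Weak convergence).** *Let $\mathcal A$ be maximal monotone with at least one zero, and let $(\mathcal M,\mathcal E)$ be $L$-regular for $\lambda\mathcal A$. Suppose that (3)–(6) hold with $\lambda_k\ge\lambda$ and*
$$\sigma+\kappa<1 .$$
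*Then $\{\tilde u^k\}$ converges weakly to a zero of $\mathcal A$. The elements $a^k\in\mathcal A\tilde u^k$ satisfy $\sum_k\|a^k\|^2<\infty$, and in particular $\min_{j\le k}\|a^j\|=o(k^{-1/2})$.*

*Proof.* By Proposition 2.6, it remains to show that two weak cluster points $\bar u$ and $\hat u$ coincide. We follow Opial's argument. Both points are zeros, so $\|\tilde u^k-\bar u\|_{\mathcal M}^2-\|\tilde u^k-\hat u\|_{\mathcal M}^2$ converges. Hence $\langle\tilde u^k,\mathcal M(\bar u-\hat u)\rangle$ converges. Taking limits along the two subsequences gives $\|\bar u-\hat u\|_{\mathcal M}=0$. Therefore $\bar u=\mathcal N\mathcal M\bar u=\mathcal N\mathcal M\hat u=\hat u$. ∎

To recover [1, Theorem 2.6], take $s^k\equiv0$, $\lambda=\inf_k\lambda_k$ and any $\kappa\in(0,1-\sigma)$, and apply Lemma 2.2. In this case one may also take $\mathcal E=0$, which makes (2) trivial. So for iteration (1) it is enough that $\mathcal N$ is single-valued with full domain.

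The next result shows that the range of tolerances cannot be enlarged, even under the stronger test (7).

**Theorem 2.8 (Sharpness).** *Let $\sigma\in[0,1)$, $\kappa\ge1-\sigma$ and $L>0$. There are a linear maximal monotone $\mathcal A$ on $\mathbb R^2$, a pair $(\mathcal M,\mathcal E)$ that is $L$-regular for $\mathcal A$, and sequences satisfying (3)–(7) with $\lambda_k\equiv1$ and $b=0$, such that $\{\tilde u^k\}$ does not converge.*

*If $\kappa>1-\sigma$, there is also such an example in which $\mathcal E=I$ and $L$ is replaced by the Lipschitz constant of $(\mathcal M+\mathcal A)^{-1}$.*

*Proof.* Put $\ell=\sqrt L$, $\mathcal G=\mathbb R$ and $\mathcal Eh=(0,h)$. Let
$$\mathcal A=\frac1\ell\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad\mathcal M=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad\text{so that}\qquad\mathcal N=\begin{bmatrix}0&-\ell\\\ell&\ell^2\end{bmatrix}.$$
Then $\mathcal E^*\mathcal N\mathcal E=L$, so (2) holds. Starting from $\xi_0=0$ and $\zeta_0=1$, define nonnegative numbers by
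$$\Delta_k=\frac{4(\xi_{k-1}+\zeta_{k-1})}{3+\sigma},\qquad\xi_k=\frac{1-\sigma}4\Delta_k,\qquad\zeta_k=\xi_{k-1}+\xi_k+\sigma\Delta_k .$$
Then $\Delta_k=\xi_{k-1}+\xi_k+\zeta_{k-1}$, and hence
$$\zeta_k-\zeta_{k-1}=2(\xi_{k-1}+\xi_k)-(1-\sigma)\Delta_k=2\xi_{k-1}-2\xi_k .$$
Thus $\zeta_k+2\xi_k=1$ for all $k$. Set
$$u^k=(-1)^k(\zeta_k,0),\qquad \tilde u^k=(-1)^k\big(\xi_{k-1}+\xi_k,\,-\ell(\zeta_{k-1}+\zeta_k)\big),\qquad s^k=(-1)^{k+1}\xi_k/\ell,$$
and $v^k=u^{k-1}-u^k$. Both $\mathcal A\tilde u^k$ and $\mathcal Mv^k+\mathcal E(s^k-s^{k-1})$ equal
$$(-1)^{k+1}\big(\zeta_{k-1}+\zeta_k,\ (\xi_{k-1}+\xi_k)/\ell\big),$$
so (3) holds. Moreover,
$$\|\tilde u^k-u^{k-1}\|_{\mathcal M}=\Delta_k,\qquad\|\tilde u^k-u^k\|_{\mathcal M}=\sigma\Delta_k,\qquad4\sqrt L\,|s^k|=(1-\sigma)\Delta_k .$$
This gives (4) and (7), and hence (5). The functional $(x,y)\mapsto2x-y/\ell$ takes the value $2(-1)^k$ at $\tilde u^k$, so $\{\tilde u^k\}$ does not converge.

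For the second claim, use the same sequences with $\mathcal E=I$ and residuals $(0,s^k)$. Since $\|\mathcal N\|\le\ell^2+\ell$, condition (7) holds with $L=\|\mathcal N\|$ as soon as $(1-\sigma)\sqrt{1+1/\ell}\le\kappa$. This is true for large $\ell$. ∎

The cumulative form of (5) covers several practical stopping rules.

**Corollary 2.9.** *Theorem 2.7 remains true if (5) and the condition $\sigma+\kappa<1$ are replaced by either of the following.*

a) *There are $\mu\in[0,1)$, $\eta\ge0$ with $\sigma+4\eta\sqrt L<1$, and $\varepsilon_k\ge0$ with $\sum_k\varepsilon_k^2<\infty$, such that*
$$\|s^k\|\le\mu\|s^{k-1}\|+(1-\mu)\eta\,\delta_k+\varepsilon_k\qquad(k\ge1).$$

b) *$\sigma=0$, and there are $\rho,c\ge0$ with $\rho(3+4c\sqrt L)<1$ such that*
$$\|s^{k+1}\|\le\rho\big(c\,\delta_k+2\|s^k\|+\|s^{k-1}\|\big)\qquad(k\ge1).$$

*Proof.* Let $S_n=(\sum_{k\le n}\|s^k\|^2)^{1/2}$. In the two cases, Minkowski's inequality gives
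$$S_n\le\mu S_n+(1-\mu)\eta\sqrt{D_n}+\Big(\sum_k\varepsilon_k^2\Big)^{1/2}\qquad\text{and}\qquad S_n\le\|s^1\|+\rho\big(c\sqrt{D_n}+3S_n\big),$$
respectively. In case b) put $\eta=\rho c/(1-3\rho)$. Then in both cases $S_n\le\eta\sqrt{D_n}+C$ for some $C$, and $4\eta\sqrt L<1-\sigma$. Choose $\kappa\in(4\eta\sqrt L,1-\sigma)$. By Young's inequality, (5) holds with a suitable $b$. ∎

**Remark 2.10.** Rule a) includes absolute errors that are only square summable. It also includes $\|s^k\|\le\eta_k\delta_k$ with any $\eta_k\to0$, which requires no knowledge of $L$.

The rule can be met by an inner solver for (8) whose residuals $s$ tend to zero. Let $\bar u$ be the exact solution of the subproblem. By monotonicity and (2), a candidate $u$ with residual $s$ satisfies $\|u-\bar u\|_{\mathcal M}\le\sqrt L\|s\|$. So the right-hand side in a) tends to
$$\mu\|s^{k-1}\|+(1-\mu)\eta\|\bar u-u^{k-1}\|_{\mathcal M}+\varepsilon_k .$$
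The inner loop terminates whenever this number is positive, in particular whenever $\varepsilon_k>0$. If $\mu,\eta>0$, the number can vanish only when $\bar u$ is already a zero of $\mathcal A$.

## 3 Applications to splitting methods

We now apply (8) with $\lambda=1$ to two methods with two resolvents each. In step $k$, subproblem $i\in\{1,2\}$ has a target $q_i^k$, and the inner solver leaves a residual $s_i^k$. The pair computed in step $k-1$, used as a warm start, has the residual
$$\hat s_i^k=q_i^{k-1}+s_i^{k-1}-q_i^k .$$
Write $s^k=(s_1^k,s_2^k)$ and $s^0=0$. One of the following two rules is used throughout a run.

**(R1)** $\|s^k\|\le\mu\|s^{k-1}\|+0.16\,(1-\mu)\,\delta_k+\varepsilon_k$ for $k\ge1$, where $\mu\in[0,1)$, $\varepsilon_k\ge0$ and $\sum_k\varepsilon_k^2<\infty$.

**(R2)** $\|s_i^k\|\le\frac1{30}\|\hat s_i^k\|$ for $i=1,2$ and $k\ge2$.

For $c\ge0$, the matrix $\left[\begin{smallmatrix}1&0\\c&1\end{smallmatrix}\right]$ has norm $\nu(c)=\frac12(c+\sqrt{c^2+4})$. We will use $\nu(2)=1+\sqrt2$ and $\nu(2.1)=2.5$.

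### 3.1 Fully inexact Chambolle–Pock method

Let $A_1$ and $A_2$ be maximal monotone on Hilbert spaces $H_1$ and $H_2$, and let $K\colon H_1\to H_2$ be linear and bounded. Consider
$$0\in A_1x+K^*A_2Kx. \tag{10}$$
Let $\tau,\theta>0$ satisfy $\tau\theta\|K\|^2\le1$. With zero residuals, the following algorithm is the method of [8].

> **Algorithm 1.** Choose $x^0,y^0$. For $k=1,2,\dots$:
>
> 1. Set $q_1^k=x^{k-1}-\tau K^*y^{k-1}-s_1^{k-1}$. Find $x^k$ and $a_1^k\in A_1x^k$, and put $s_1^k=x^k+\tau a_1^k-q_1^k$.
> 2. Set $q_2^k=y^{k-1}+\theta K(2x^k-x^{k-1})-s_2^{k-1}$. Find $y^k$ and $a_2^k\in A_2^{-1}y^k$, and put $s_2^k=y^k+\theta a_2^k-q_2^k$.
> 3. Refine the pairs until the chosen rule holds. In (R1) use
> $$\|s^k\|^2=\tfrac1\tau\|s_1^k\|^2+\tfrac1\theta\|s_2^k\|^2,$$
> $$\delta_k^2=\tfrac1\tau\|x^k-x^{k-1}\|^2+\tfrac1\theta\|y^k-y^{k-1}\|^2-2\langle K(x^k-x^{k-1}),y^k-y^{k-1}\rangle.$$

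**Theorem 3.1.** *Assume that (10) has a solution, and let the sequences of Algorithm 1 satisfy (R1) or (R2). Then $(x^k,y^k)$ converges weakly to a pair $(x,y)$ with $-K^*y\in A_1x$ and $y\in A_2Kx$. In particular, $x$ solves (10).*

*Proof.* In this proof, $H_1$ and $H_2$ carry the rescaled norms $\tau^{-1/2}\|\cdot\|$ and $\theta^{-1/2}\|\cdot\|$, while $K^*$ keeps its original meaning. On $\mathcal H=H_1\times H_2$ let $\mathcal E=I$ and
$$\mathcal A=\begin{bmatrix}\tau A_1&\tau K^*\\-\theta K&\theta A_2^{-1}\end{bmatrix},\qquad\mathcal M=\begin{bmatrix}I&-\tau K^*\\-\theta K&I\end{bmatrix}.$$
The off-diagonal part of $\mathcal A$ is skew, so $\mathcal A$ is maximal monotone. Its zeros are the pairs in the statement. The operator $\mathcal M$ is self-adjoint with $0\le\mathcal M\le2I$. The point $(x,y)=\mathcal N(p_1,p_2)$ is given by
$$x=J_{\tau A_1}p_1,\qquad y=J_{\theta A_2^{-1}}(p_2+Rx),$$
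where $R=2\theta K$ is $2$-Lipschitz in the rescaled norms. Hence (2) holds with $L=\nu(2)=1+\sqrt2$.

Algorithm 1 is (8) for $u^k=(x^k,y^k)$, and $\delta_k=\|u^k-u^{k-1}\|_{\mathcal M}$. Under (R1), Corollary 2.9 a) applies because $0.64\sqrt{1+\sqrt2}<1$.

Now assume (R2). With $m^k=\mathcal Mu^k$ we have
$$q_1^k=m_1^{k-1}-s_1^{k-1},\qquad q_2^k=m_2^{k-1}+Rx^k-s_2^{k-1},\qquad\|m^k-m^{k-1}\|\le\sqrt2\,\delta_k. \tag{11}$$
For $k\ge1$ put $r^k=m^{k-1}-m^k+2s^k-s^{k-1}$. Then
$$\hat s_1^{k+1}=r_1^k,\qquad\hat s_2^{k+1}=r_2^k+Rx^k-Rx^{k+1}.$$
The points $x^{k+1}$ and $x^k$ are the values of the first resolvent at $q_1^{k+1}+s_1^{k+1}$ and $q_1^{k+1}+r_1^k$. Thus $\|x^{k+1}-x^k\|\le\frac{31}{30}\|r_1^k\|$, and (R2) gives
$$\|s_1^{k+1}\|\le\tfrac1{30}\|r_1^k\|,\qquad\|s_2^{k+1}\|\le\tfrac1{30}\big(2.1\|r_1^k\|+\|r_2^k\|\big).$$
Therefore
$$\|s^{k+1}\|\le\tfrac{\nu(2.1)}{30}\|r^k\|\le\tfrac1{12}\big(\sqrt2\,\delta_k+2\|s^k\|+\|s^{k-1}\|\big).$$
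Since $3+4\sqrt{2+2\sqrt2}<12$, Corollary 2.9 b) applies. ∎

### 3.2 Fully inexact Davis–Yin method

Let $A_1$ and $A_2$ be maximal monotone on a Hilbert space $H$, and let $B\colon H\to H$ be $1/\beta$-cocoercive. Consider
$$0\in A_1x+A_2x+Bx. \tag{12}$$
Let $\gamma\in(0,4/\beta)$ and $\omega=1-\gamma\beta/4$. With zero residuals, the following algorithm is the method of [9] with the relaxation parameter used in [1].

> **Algorithm 2.** Choose $w^0$. For $k=1,2,\dots$:
>
> 1. Set $q_1^k=w^{k-1}-s_1^{k-1}$. Find $x_1^k$ and $a_1^k\in A_1x_1^k$, and put $s_1^k=x_1^k+\gamma a_1^k-q_1^k$.
> 2. Set $q_2^k=2x_1^k-\gamma Bx_1^k-w^{k-1}-s_2^{k-1}$. Find $x_2^k$ and $a_2^k\in A_2x_2^k$, and put $s_2^k=x_2^k+\gamma a_2^k-q_2^k$.
> 3. Refine the pairs until the chosen rule holds. In (R1) use $\|s^k\|^2=\|s_1^k\|^2+\|s_2^k\|^2$ and $\delta_k=\sqrt\omega\,\|x_2^k-x_1^k\|$.
> 4. Set $w^k=w^{k-1}+\omega(x_2^k-x_1^k)$.

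**Theorem 3.2.** *Assume that (12) has a solution, and let the sequences of Algorithm 2 satisfy (R1) or (R2). Then $\{x_1^k\}$ and $\{x_2^k\}$ converge weakly to the same solution of (12).*

*Proof.* We use a variant of the block formulation in [4]. On $\mathcal H=H^3$ let $\mathcal M(x_1,x_2,w)=(0,0,w/\omega)$, $\mathcal E(h_1,h_2)=(h_1,h_2,0)$ and
$$\mathcal A(x_1,x_2,w)=\begin{pmatrix}\gamma A_1x_1+x_1-w-\omega(x_1-x_2)\\ \gamma A_2x_2+\gamma Bx_1+x_2-2x_1+w+\omega(x_1-x_2)\\ x_1-x_2\end{pmatrix}.$$
The zeros of $\mathcal A$ are the points $(x,x,w)$ with $w-x\in\gamma A_1x$ and $x-w\in\gamma(A_2+B)x$. Such a $w$ exists exactly when $x$ solves (12).

The operator $\mathcal A$ is the sum of $\gamma A_1\times\gamma A_2\times0$ and a Lipschitz map. For two points of $\mathcal H$, let $X_1$, $X_2$ and $Y$ be the differences of $x_1$, $x_2$ and $Bx_1$. The inner product of the increment of the Lipschitz map with the difference of the two points is
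$$(1-\omega)\|X_1-X_2\|^2+\gamma\langle Y,X_2\rangle\ge\frac{\gamma\beta}4\|X_1-X_2\|^2+\frac\gamma\beta\|Y\|^2-\gamma\|Y\|\,\|X_1-X_2\|\ge0 .$$
So $\mathcal A$ is maximal monotone. The point $(x_1,x_2,w)=\mathcal N(p_1,p_2,p_3)$ is given by
$$x_1=J_{\gamma A_1}(p_1+\omega p_3),\qquad x_2=J_{\gamma A_2}(p_2-\omega p_3+Rx_1),\qquad w=\omega(p_3+x_2-x_1),$$
where $R=2I-\gamma B$. This map $R$ is $2$-Lipschitz, because
$$\|2X_1-\gamma Y\|^2\le4\|X_1\|^2-\gamma(4/\beta-\gamma)\|Y\|^2 .$$
Hence (2) holds with $L=1+\sqrt2$.

Algorithm 2 is (8) for $u^k=(x_1^k,x_2^k,w^k)$ and $u^0=(0,0,w^0)$, and $\delta_k=\|u^k-u^{k-1}\|_{\mathcal M}$. Under (R1), Corollary 2.9 a) applies as before. The relations (11) hold with $x_1^k$ in place of $x^k$ and with $m^k=(w^k,-w^k)$, since $\|m^k-m^{k-1}\|=\sqrt{2\omega}\,\delta_k$. The argument for (R2) in the proof of Theorem 3.1 therefore applies without change. ∎

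**Remark 3.3.** Suppose that $j$ iterations of each inner solver reduce its residual norm by a factor $Cq^j$, where $C$ and $q<1$ do not depend on the target or the starting point. An example is the conjugate gradient method for the least-squares resolvents considered in [1]. Then (R2) holds after a fixed number of inner iterations, so no test has to be evaluated. By Theorem 2.7, the smallest $\|a^k\|$ found within a total of $n$ inner iterations is $o(n^{-1/2})$.

**Remark 3.4.** By Lemma 2.2, iteration (8) with $\mathcal E=I$ gives a fully inexact version of every method $u^k=(\mathcal M+\mathcal A)^{-1}\mathcal Mu^{k-1}$ with $\mathcal A$ maximal monotone and $(\mathcal M+\mathcal A)^{-1}$ Lipschitz. This includes the unrelaxed graph-based methods of [5]. Theorem 2.8 concerns this general class. We do not claim that the constants $0.16$ and $1/30$ are optimal for Algorithms 1 and 2, and we have not tested these algorithms numerically.
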